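# How Long Does a Primitive Last? Sharp Lifetimes for Offline Primitive Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline primitive discovery fits latent-conditioned policies to short segments of logged behavior, then relies on them over much longer horizons. Existing guarantees charge a fresh error to every segment. We ask how long a primitive fitted on $c$ steps stays correct, and find that it can be far longer than $c$. Suppose a behavior makes up a fraction $w$ of the data and mixes in $T$ steps. Then every library of stationary primitives that fits the segment distribution to accuracy $\delta$ contains a primitive that sustains the behavior for order

$$\frac{c\,\min\{c/T,\ \log(1/\delta)\}}{\log^2(1/w)}$$

steps, once the minimum exceeds a constant multiple of $\log(1/w)$. The other demonstrators are arbitrary, and the sizes of the state and latent spaces do not enter. The rate is sharp, even at global minimizers of the OPAL objective. Consequently, for an exact fit and task horizon $H$, the segment length that guarantees near-optimal primitives is of order $\sqrt{TH}\log(1/w)$. For experts with reversible dynamics, we obtain a similar guarantee with no mixing assumption.

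## 1 Introduction

Logged experience often comes from many agents with different goals. A common way to use it is to cut it into segments of length $c$, model the segments with a latent-conditioned policy $\pi_\theta(a|s,z)$, and treat $z$ as the action of a higher-level controller. OPAL (Ajay et al., 2021) showed that this can greatly improve offline reinforcement learning (RL). However, its analysis covers only data in which a typical demonstrator is close to optimal. It also leaves the choice of $c$ as a direction for future work.

In this paper, we study a feature of OPAL that its analysis does not exploit. Both the demonstrators and the decoder are *stationary* policies. A primitive is therefore still defined after step $c$, although training never examines it there. What does it do?

For example, consider logs from many legged robots, a tenth of which walk without ever falling. A model that fits $c$-step segments must contain primitives that walk for $c$ steps. One might expect it to be free to make them all fall soon afterwards. But a primitive sees only the current state, and the state of a walking robot soon forgets how long it has been walking. Each primitive must therefore fail at an almost constant rate. Mixtures of constant failure rates are rigid: their first $c$ steps constrain them for many more.

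We turn this observation into matching upper and lower bounds. Write $L=\log(1/w)$ and $\Lambda=\min\{c/T,\log(1/\delta)\}$. The lifetime that a fit guarantees is $\Theta(c\Lambda/L^2)$. When the behavior is optimal, the worst-case suboptimality of the library is

$$\Theta\!\left(H\min\left\{1,\ \frac{HL^2}{c\Lambda}\right\}\right).$$

For an exact fit, suboptimality thus falls *quadratically* in the segment length. For an inexact fit, the gain is logarithmic in the accuracy, so doubling $c$ is worth as much as squaring $\delta$. As far as we know, these are the first guarantees for learned primitives beyond their training length.

We also treat experts that mix slowly. If their dynamics are reversible, a task policy that chains primitives attains nearly the rate for $T=1$.

## 2 Related Work

**Theory of temporal abstraction.** For $c\le H$, the bound stated by Ajay et al. (2021, Corollary 4.1.1) has order $H^2\zeta/c$, apart from coverage and fitting terms. Here $\zeta$ is the average $c$-step distance between a demonstrator and the optimal policy. If most demonstrators are unrelated to that policy, then $\zeta$ is near one and the bound is trivial. Yang et al. (2023) bound suboptimality in terms of an assumed representation error. Li et al. (2025) give tight bounds for open-loop action chunks in terms of a consistency error, and Lazzati et al. (2026) study why chunking helps imitation. In contrast, we derive the representation error from the quality of the fit.

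**Mixtures of Markov chains.** Diaconis and Freedman (1980) characterize mixtures of recurrent chains through infinite trajectories. Kausik et al. (2023) and Lee et al. (2025) cluster finite trajectories from finitely many separated components. Our mixtures may be continuous and unidentifiable.

**Extrapolation from moments.** The scalar phenomena behind our rates are known. Approximate inclusion–exclusion determines the probability of a union of about $c^2$ events from all their $c$-wise intersections (Linial and Nisan, 1990; Kahn et al., 1996). Brown and Grabovsky (2024) find the exact power law for extrapolating noisy mixtures of exponentials. Related ideas appear for populations of coins and unseen species (Tian et al., 2017; Wu and Yang, 2019; Polyanskiy and Wu, 2019). We borrow the polynomial methods of this literature. Our contribution is to make them apply to arbitrary feedback policies in an MDP, observed only for $c$ consecutive steps, and to obtain the sharp consequences for control.

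## 3 Preliminaries

We consider a finite MDP $(\mathcal S,\mathcal A,\mathcal P,\mu,r,\gamma)$ with rewards in $[0,1]$, horizon $H=1/(1-\gamma)$ and expected discounted return $J$. Demonstrators and primitives are stationary Markov policies, possibly stochastic.

As in OPAL, a segment is generated by independently drawing $s_0\sim\kappa$ and $\pi\sim\Pi$, and then running $\pi$. Let $P_N$ be the law of the first $N$ state–action pairs. The data are samples from $P_c$.

A *library* consists of primitives $\pi_z=\pi_\theta(\cdot|\cdot,z)$ and a prior $\rho(z|s_0)$ on any latent space. Let $\hat P_N$ be the law obtained by drawing $s_0\sim\kappa$ and $z\sim\rho(\cdot|s_0)$, and running $\pi_z$ for $N$ steps. The library is a **$\delta$-fit** if $\mathrm D_{\mathrm{TV}}(P_c,\hat P_c)\le\delta$, where $\delta\in[0,1)$.

OPAL trains the library together with an encoder $q$, using the loss

$$\ell_\beta(\tau)=-\mathbb E_{z\sim q(\cdot|\tau)}\sum_{t<c}\log\pi_z(a_t|s_t)+\beta\,\mathrm D_{\mathrm{KL}}\big(q(\cdot|\tau)\,\|\,\rho(\cdot|s_0)\big).$$

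Appendix B relates this loss to $\delta$. A *task policy* chooses $z$ from the current state every $c$ steps. We write $\mathrm{SubOpt}$ for the optimal return minus the supremum of the returns of task policies.

Throughout, $C$ and $\alpha$ are positive universal constants that may change between statements. Matrix norms are maximum absolute row sums.

## 4 The Lifetime of a Primitive

In this section, we first show that a fit on $c$ steps constrains the library on longer runs. We then deduce suboptimality bounds. All proofs are in Appendix A.

### 4.1 Extrapolating beyond the training segment

We begin by defining what a primitive is meant to sustain.

**Definition 1.** A *behavior* $G$ consists of a set $\mathcal S_G\subseteq\mathcal S$ and nonempty action sets $G(s)$, $s\in\mathcal S_G$, whose actions keep the state in $\mathcal S_G$. A policy is *within* $G$ if it uses only these actions on $\mathcal S_G$.

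- $G$ is **$T$-mixing**, for an integer $T\ge1$, if the chain $Q$ on $\mathcal S_G$ of every policy within $G$ satisfies $\max_{s,s'}\mathrm D_{\mathrm{TV}}(Q^T(s,\cdot),Q^T(s',\cdot))\le 1/2$.
- $G$ has **weight $w$** if $\Pr_{s_0\sim\kappa,\pi\sim\Pi}[s_0\in\mathcal S_G\text{ and }\pi\text{ is within }G]\ge w$.

If each $G(s)$ is a single action, then $G$ is a deterministic expert, and only that expert's chain has to mix. Larger sets can describe all optimal actions or all safe actions, which allows stochastic and mutually different experts. Nothing is assumed about actions outside $G$, and they may be irreversible.

We take $w\le1/e$ and write

$$L=\log(1/w),\qquad \Lambda=\min\{c/T,\ \log(1/\delta)\}.$$

The following lemma formalizes the idea that a stationary primitive cannot tell the time. The matrix $A$ will be the chain of a primitive, killed when it leaves $G$.

**Lemma 4.1.** Let $Q$ satisfy the mixing condition in Definition 1, with stationary distribution $d$. Let $0\le A\le Q$ entrywise, and put $\eta=1-dA^{9T}\mathbf 1$. There are $\lambda\in[0,1]$ and a vector $\varphi$ with $\|\varphi\|_\infty\le10$ such that, for all $j\ge0$:

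1. $1-dA^j\mathbf 1\le\lceil j/(9T)\rceil\,\eta$;
2. $\|A^j\|\le2e^{-\eta j/(126T)}$;
3. $\|A^j\mathbf 1-\lambda^j\varphi\|_\infty\le30e^{-j/(12600T)}$.

Expansions like (3) are familiar for dynamics with small holes (Keller and Liverani, 2009). We need constants that are uniform over all $A\le Q$, because we have no control over the learned primitives.

Let $F(N)$ and $\hat F(N)$ be the probabilities, under $P_N$ and $\hat P_N$, of starting in $\mathcal S_G$ and using only actions of $G$.

**Theorem 4.1.** If $G$ is $T$-mixing, then every $\delta$-fit satisfies

$$|F(N)-\hat F(N)|\le C\exp(-\alpha\,c\Lambda/N)\qquad\text{for all }N\ge c.$$

An exact fit on $c$ steps therefore reproduces the demonstrators' probability of staying in $G$ for order $c^2/T$ steps. This holds for all $T$-mixing behaviors at once, although training knows none of them.

### 4.2 Lifetime and suboptimality bounds

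We now pass from the mixture to individual primitives. We call $\mu$ **$\xi$-warm** for $G$ if $\mu\le\xi d$ for the stationary distribution $d$ of every policy within $G$. This keeps the task from depending on a one-off opening phase, which later steps would never repeat.

**Theorem 4.2.** Let $G$ be $T$-mixing with weight $w$, let $\mu$ be $\xi$-warm, and let $\Lambda\ge CL$. For any $\delta$-fit, draw $s_0\sim\kappa$ and $z\sim\rho(\cdot|s_0)$. With probability at least $w/4$, the primitive $\pi_z$ satisfies, for all $t$,

$$\Pr_{\mu,\pi_z}[\text{leave }G\text{ within }t\text{ steps}]\le C\xi\,(t+T)\,\frac{L^2}{c\Lambda}.$$

**Corollary 4.2.1.** If, in addition, every policy within $G$ is optimal and $T\le H$, then every $\delta$-fit has

$$\mathrm{SubOpt}\le C\xi\,\frac{H^2L^2}{c\Lambda}.$$

The long-lived primitives are not hidden in a remote part of the latent space: $O(1/w)$ draws from the prior are likely to include one. The demonstrators also need not be perfect. The proof uses only $F(N)\ge w$ at a single $N$ of order $c\Lambda/L$.

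For an exact fit, the corollary gives $\mathrm{SubOpt}\le\epsilon H$, for $\epsilon\le 1$, once

$$c\ge CL\sqrt{\xi TH/\epsilon}.$$

### 4.3 Chaining primitives when the expert mixes slowly

So far a single primitive has done all the work, which requires $T<c$. We now allow arbitrarily slow mixing but require reversibility. Examples include birth–death chains and random walks on weighted graphs. The guarantee now uses a task policy that changes primitives.

**Theorem 4.3.** Let $G$ be a deterministic optimal policy with weight $w$. Suppose its chain is reversible with respect to a positive distribution $d$ on $\mathcal S_G$, with $d\le\xi\kappa$ and $\mu\le\xi d$. For a $\delta$-fit, put $\chi=1$ if its prior ignores $s_0$, and $\chi=|\mathcal S_G|$ otherwise. Let

$$\Lambda_1=\min\{c,\log(1/\delta)\},\qquad L_1=\log\big(\xi\chi(1+\Lambda_1)/w\big).$$

If $c\le H$ and $\Lambda_1\ge CL_1$, then

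$$\mathrm{SubOpt}\le C\xi\,\frac{H^2LL_1}{c\Lambda_1}.$$

## 5 Evaluation

We test the bounds on explicit worst-case instances. The evaluation is analytical, and we report no experiments.

### 5.1 Can the rate be improved?

**Description:** The agent meets a critical decision about once every $3T$ steps, and a wrong action there is fatal. A fraction $w$ of the demonstrators never err.

**Baseline:** We construct a library in which every primitive sometimes errs. The distribution of its error probabilities has the same low-order moments as that of the demonstrators.

**Results:**

**Theorem 5.1.** Let $c\ge2$, $\gamma\ge1/2$, $T\le H$ and $\Lambda\ge L$. There are an MDP, a data distribution and a $\delta$-fit with the following properties. A deterministic optimal policy $G$ is $T$-mixing, has weight $w$, and has stationary distribution $\mu=\kappa$. Every task policy stays in $G$ for $t$ steps with probability at most $2\exp(-\alpha tL^2/(c\Lambda))$, and

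$$\mathrm{SubOpt}\ge\alpha H\min\left\{1,\ \frac{HL^2}{c\Lambda}\right\}.$$

If $\delta=0$, the library can be chosen to have zero reconstruction loss and to globally minimize $\mathbb E_{P_c}\ell_\beta$ for every $\beta\in(0,1]$.

This matches Theorem 4.2 and Corollary 4.2.1 jointly in $c,T,\delta,w$ and $H$. In particular, the length $\sqrt{TH}\log(1/w)$ cannot be reduced, even with the weak KL penalty that OPAL uses.

At $T=1$, the instance is reversible and its prior ignores $s_0$. So Theorem 4.3 is tight for such priors up to a factor $O(\log\Lambda_1)$. At $T\approx c/L$, the lifetime drops to $O(c/L)$. So some assumption on the expert's dynamics is necessary.

### 5.2 Does the whole trajectory distribution extrapolate?

**Description:** We use the $c$-wise independent construction of Joffe (1974). States and actions lie in a field with $M>c$ elements. States are independent and uniform, so every policy mixes in one step. A demonstrator plays a uniformly random polynomial of degree at most $c$.

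**Baseline:** A primitive plays a uniformly random polynomial of degree less than $c$.

**Results:** Both ensembles take independent uniform values at any $c$ distinct states, so $P_c=\hat P_c$. However, $c+1$ distinct states reveal the coefficient of degree $c$. Hence $\mathrm D_{\mathrm{TV}}(P_{c+1},\hat P_{c+1})\ge1-(c+1)^2/M$. Theorem 4.1 therefore cannot be extended to all events, even by one step.

## 6 Discussion

We determined how long a fit on short segments forces a stationary primitive to last, and what this implies for the choice of segment length.

The results have limits. They concern the best policy a library can express, and do not analyze the offline RL stage that must find it. The lower bound shows what the objective certifies, and a particular optimizer may do better. The quadratic regime needs a fit that is exponentially accurate in $c/T$; with $n$ segments, the gain we certify is of order $\log n$ (Appendix B). Finally, our constants are not optimized, so the bounds describe scaling and do not explain performance at $c=10$. Finding the right condition for slow, irreversible behaviors such as directed navigation remains open.

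## Appendix A: Proof of Theorems

### A.1 Extrapolating beyond the training segment

We first prove a scalar lemma. It uses the Chebyshev approximation of monomials (Newman and Rivlin, 1976), in the random-walk form of Carne (1985). We write $\mathsf T_i$ for the Chebyshev polynomials.

**Lemma A.1.** Let $b_0\in(0,1]$, and let $\sigma$ be a signed measure on $[-1,1]$ with total variation norm at most $M$. Put $u(j)=\int\lambda^j\,d\sigma$. Suppose $|U(j)-u(j)|\le Me^{-b_0j/T}$ for all $j\ge0$, and $|U(j)|\le M\delta$ for $j\le c$. Then for $N\ge c$,

$$|U(N)|\le5M\exp\!\left(-\frac{b_0c\Lambda}{256N}\right).$$

*Proof.* Let $m=\lfloor b_0\Lambda/8\rfloor$. If $m=0$, the claim follows from $|U(N)|\le2M$. Otherwise $b_0\Lambda/16\le m\le c/8$.

Set $b=\lfloor c/(4m)\rfloor\ge c/(8m)$. Write $N=j_0+bk$ with integers $j_0\in[c/2,c/2+b)$ and $k\ge1$. For $0\le i\le m$ we have $j_0+bi\in[c/2,c]$, so

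$$|u(j_0+bi)|\le2Me^{-b_0\Lambda/2}.$$

Let $S_k$ be a sum of $k$ independent uniform signs. The Chebyshev recurrence gives $y^k=\mathbb E\,\mathsf T_{|S_k|}(y)$. Define

$$g(y)=\mathbb E\big[\mathsf T_{|S_k|}(y);\ |S_k|\le m\big].$$

By Hoeffding's inequality, $|y^k-g(y)|\le2e^{-m^2/(2k)}$ on $[-1,1]$. The absolute values of the coefficients of $\mathsf T_i$ sum to at most $e^i$, by the recurrence and $2e+1<e^2$. Those of $g$ therefore sum to at most $e^m$. Replacing $(\lambda^b)^k$ by $g(\lambda^b)$ in $u(N)$ gives

$$|u(N)|\le2Me^{-m^2/(2k)}+2Me^{m-b_0\Lambda/2}.$$

Here $m^2/(2k)\ge m^2b/(2N)\ge b_0c\Lambda/(256N)$ and $m-b_0\Lambda/2\le-3b_0\Lambda/8$. Adding $|U(N)-u(N)|\le Me^{-b_0\Lambda}$ proves the claim. ∎

**Proof of Lemma 4.1.** Put $b=9T$ and $D=Q^b-A^b\ge0$, so that $dD\mathbf 1=\eta$. By submultiplicativity of the mixing coefficient, every row of $Q^{bi}$ is within $2^{-9i}$ of $d$ in total variation.

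*Part 1.* Run the stationary chain with kernel $Q^b$. Mark each transition $s\to s'$ with probability $D(s,s')/Q^b(s,s')$. Each transition is marked with probability $\eta$, and the first $k$ are all unmarked with probability $dA^{bk}\mathbf 1$. Since $dA^j\mathbf 1$ is nonincreasing in $j$, a union bound gives (1).

*Part 2.* Assume $\eta>0$, and let $X$ count the marks among the first $k=\lceil5/\eta\rceil$ transitions. Transitions $i<i'$ are both marked with probability

$$dDQ^{b(i'-i-1)}D\mathbf 1\le\eta\big(\eta+2^{-(i'-i-1)}\big).$$

Thus $\mathbb EX^2\le5k\eta+k^2\eta^2$, and $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2\ge1/2$. It follows that

$$\|A^{b(k+1)}\|\le\|Q^bA^{bk}\mathbf 1\|_\infty\le\tfrac12+2^{-9}\le e^{-1/2}.$$

Since $k+1\le7/\eta$ and $\|A\|\le1$, iterating gives (2).

*Part 3.* If $\eta\ge1/100$, take $\lambda=0$ and $\varphi=0$, and use (2). Otherwise let $K=A^{2b}$, $v=A^b\mathbf 1$ and $E_0=vd/(1-\eta)$. Since $dv=1-\eta$, the matrix $E_0$ is a rank-one projection, and $\|E_0\|\le2$. We have

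$$K=vd+A^b(Q^b-\mathbf 1d)-A^bD.$$

Although $D$ need not be small, $\|A^bD\|\le\|Q^bD\mathbf 1\|_\infty\le\eta+2^{-9}$. Therefore

$$\|K-E_0\|\le\frac{\eta}{1-\eta}+2^{-8}+\eta+2^{-9}<\frac1{30}.$$

Consider complex $y$ with $|y|\ge1/3$ and $|y-1|\ge1/3$. There

$$(yI-E_0)^{-1}=\frac{E_0}{y-1}+\frac{I-E_0}{y}$$

has norm at most $15$. By a Neumann series, every matrix on the line segment from $E_0$ to $K$ has resolvent norm at most $30$ in this region.

Let $E_1$ be the spectral projection of $K$ for the disc $|y-1|<1/3$. It has rank one, by continuity along the segment. Integrating around the two circles gives

$$\|E_1\|\le10,\qquad\|K^k(I-E_1)\|\le10\cdot3^{-k}\quad(k\ge0).$$

By Perron–Frobenius, the spectral radius $\lambda\in[0,1]$ of $A$ is an eigenvalue of $A$. Then $\lambda^{2b}$ is an eigenvalue of $K$ of largest modulus, so it is the simple eigenvalue near $1$. Hence $AE_1=\lambda E_1$.

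Set $\varphi=E_1\mathbf 1$. For $j=j_0+2bk$ with $0\le j_0<2b$,

$$\|A^j-\lambda^jE_1\|=\|A^{j_0}K^k(I-E_1)\|\le30\cdot3^{-j/(18T)}.$$

This gives (3). The choices of $\lambda$ and $\varphi$ are measurable in $(A,Q)$. ∎

**Proof of Theorem 4.1.** For any policy $\pi$, define on $\mathcal S_G$

$$A_\pi(s,s')=\sum_{a\in G(s)}\pi(a|s)\,\mathcal P(s'|s,a).$$

Let $\pi^G(\cdot|s)$ be $\pi(\cdot|s)$ conditioned on $G(s)$, with a fixed action of $G(s)$ as the default if that event has probability zero. Then $\pi^G$ is within $G$, and its chain dominates $A_\pi$ entrywise. So Lemma 4.1 applies to every demonstrator and every primitive.

We have $F(j)=\mathbb E[(A_\pi^j\mathbf 1)(s_0);\ s_0\in\mathcal S_G]$, and the same formula holds for $\hat F$ with $\pi_z$. Averaging part (3) shows that $U=F-\hat F$ has the form required by Lemma A.1, with $M=60$ and $b_0=1/12600$. Also $|U(j)|\le\delta$ for $j\le c$. Lemma A.1 completes the proof. ∎

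### A.2 Lifetime and suboptimality bounds

**Proof of Theorem 4.2.** Take $N=\lfloor c\Lambda/(C_1L)\rfloor$ with $C_1$ a large universal constant. The assumption on $\Lambda$ gives $N\ge c$. Since $L\ge1$, Theorem 4.1 gives $|F(N)-\hat F(N)|\le w/2$. As $F(N)\ge w$, we get $\hat F(N)\ge w/2$.

A $[0,1]$-valued variable with mean at least $w/2$ is at least $w/4$ with probability at least $w/4$. So $\|A_{\pi_z}^N\|\ge w/4$ with probability at least $w/4$. For each such $z$, Lemma 4.1(2) gives

$$\eta_z\le\frac{126\,T\log(8/w)}{N}\le\frac{CTL^2}{c\Lambda}.$$

By Lemma 4.1(1), the probability of leaving $G$ within $t$ steps, from the stationary distribution of $\pi_z^G$, is at most $C(t+T)L^2/(c\Lambda)$. Starting from $\mu$ multiplies this by at most $\xi$. ∎

**Proof of Corollary 4.2.1.** Use the task policy that always selects one such $z$. Couple $\pi_z$ with the optimal policy $\pi_z^G$ so that they agree until $\pi_z$ leaves $G$. Then

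$$\mathrm{SubOpt}\le\frac{C\xi L^2}{c\Lambda}\sum_{t\ge0}\gamma^t(t+1+T)=\frac{C\xi L^2}{c\Lambda}(H^2+TH).$$

Since $T\le H$, the claim follows. ∎

### A.3 Reversible experts

**Proof of Theorem 4.3.** Let $\pi^*$ be the expert, $Q$ its chain, and $W$ the law of the stationary path. Put $f_\pi(s)=\pi(\pi^*(s)|s)$. For a path $\mathbf s=(s_0,\dots,s_{j-1})$, define

$$p(\mathbf s)=\mathbb E_{\pi\sim\Pi}\prod_{t<j}f_\pi(s_t),\qquad\hat p(\mathbf s)=\mathbb E_{z\sim\rho(\cdot|s_0)}\prod_{t<j}f_{\pi_z}(s_t).$$

*Step 1: the fit extrapolates path by path.* Let $U(j)=\mathbb E_W(p-\hat p)^2$. For $j\le c$, we have $U(j)\le\mathbb E_W|p-\hat p|\le2\xi\delta$.

Let $\sigma_s$ be $\Pi$ minus the law of $\pi_z$ under $\rho(\cdot|s)$. Its total variation norm is at most $2$. For two policies $\pi,\pi'$, put $g=\sqrt{f_\pi f_{\pi'}}$ and $B=\mathrm{diag}(g)\,Q\,\mathrm{diag}(g)$. Expanding the square gives

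$$U(j)=\sum_sd(s)\iint g(s)\,(B^{j-1}g)(s)\;d\sigma_s(\pi)\,d\sigma_s(\pi').$$

By reversibility, $B$ is a self-adjoint contraction on $L^2(d)$. So $(B^{j-1}g)(s)=\langle\mathbf 1_s/d(s),B^{j-1}g\rangle_d$ is the $(j-1)$-th moment of a signed measure on $[-1,1]$ of norm at most $d(s)^{-1/2}$. Thus $U(j)$ is the $(j-1)$-th moment of a measure of norm at most $4\sum_s\sqrt{d(s)}\le4|\mathcal S_G|$. If the prior ignores $s_0$, we can sum over $s$ first. This yields $\langle g,B^{j-1}g\rangle_d$, and the norm is at most $4$.

Apply Lemma A.1 to $j\mapsto U(j+1)$, with segment length $c-1$, $T=b_0=1$ and $M=4\xi\chi$. We obtain

$$U(N)\le20\xi\chi\,e^{-\alpha c\Lambda_1/N}\qquad(N\ge c).$$

Take $N=kc$, where $k=\lfloor\Lambda_1/(C_1L_1)\rfloor\ge1$ and $C_1$ is large. Then $U(N)\le w^2/(4\Lambda_1)$. Call a path of length $N$ *good* if $\hat p\ge w/2$. Since $p\ge w$ on every path, Markov's inequality shows that a path is bad with probability at most $1/\Lambda_1\le1/k$.

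*Step 2: choosing primitives from the current state.* Let $R_0$ be the joint law of $\mathbf s\sim W$ and $z\sim\rho(\cdot|s_0)$. Define $R$ by

$$\frac{dR}{dR_0}=\frac{\prod_{t<N}f_{\pi_z}(s_t)}{\hat p(\mathbf s)}\ \text{ on good paths},\qquad\frac{dR}{dR_0}=1\ \text{ on bad paths}.$$

The path still has law $W$ under $R$. For $0\le i<k$, put $X_i=1-\prod_{t=ic}^{(i+1)c-1}f_{\pi_z}(s_t)$. Using $1-x\le-\log x$ on good paths and $X_i\le1$ on bad ones,

$$\mathrm D_{\mathrm{KL}}(R\|R_0)+\mathbb E_R\sum_iX_i\le\log(2/w)+1.\tag{1}$$

Let $\psi(z,s)$ be the probability that $\pi_z$, started at $s$, deviates from $\pi^*$ within $c$ steps. Under $R_0$, the conditional mean of $X_i$ given $(z,s_0,\dots,s_{ic})$ is $\psi(z,s_{ic})$. Since $e^{-x}\le1-x/2$ on $[0,1]$, successive conditioning gives

$$\mathbb E_{R_0}\exp\sum_i\big(\psi(z,s_{ic})/2-X_i\big)\le1.$$

The Donsker–Varadhan inequality states that $\mathbb E_RY\le\mathrm D_{\mathrm{KL}}(R\|R_0)+\log\mathbb E_{R_0}e^Y$. Together with (1), it gives

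$$\sum_i\mathbb E_R\,\psi(z,s_{ic})\le2\log(2/w)+2<6L.$$

Each $s_{ic}$ has law $d$, so $\mathbb E_{s\sim d}\inf_z\psi(z,s)<6L/k$. Choose a task policy $z(s)$ with $\mathbb E_d\,\psi(z(s),s)\le6L/k$.

Couple this task policy with $\pi^*$. Since $\mu Q^{ic}\le\xi d$, the first deviation falls in segment $i$ with probability at most $6\xi L/k$. It then costs at most $\gamma^{ic}H$. Finally, $1-\gamma^c\ge c/(2H)$ for $c\le H$. Hence

$$\mathrm{SubOpt}\le\frac{12\,\xi LH^2}{kc}\le C\xi\,\frac{H^2LL_1}{c\Lambda_1}.\qquad∎$$

### A.4 The lower bound

**Proof of Theorem 5.1.** *The MDP.* There are live states $0,1,\dots,T$ with reward $1$, and an absorbing state with reward $0$. State $0$ moves to state $1$ with probability $1/(2T)$ and otherwise stays. State $i\ge1$ moves to $i+1$ modulo $T+1$.

There are two actions, *good* and *bad*. Playing bad at state $1$ leads to absorption instead. Actions have no other effect. Let $\pi^x$ play bad at state $1$ with probability $x$, and good everywhere else.

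Let $G$ be the optimal policy $\pi^0$ on the live states, and let $\mu=\kappa$ be its stationary distribution. Its chain reaches $0$ within $T$ steps from any state. Therefore

$$Q^T(s,0)\ge(1-1/(2T))^T\ge1/2,$$

so $G$ is $T$-mixing. A segment contains at most $n=\lceil c/T\rceil$ visits to state $1$.

*Matching moments.* This step follows the Chebyshev method of Wu and Yang (2019). Put

$$m=\lceil\Lambda\rceil\le n,\qquad B=\frac m{10n},\qquad y=\frac L{4m}\le\frac14,\qquad h=By^2\ge\frac{TL^2}{640\,c\Lambda}.$$

Let $x_0,\dots,x_m$ be the extremal points of $\mathsf T_m$, mapped affinely to $[h,B]$. Let $l_i$ be their Lagrange basis polynomials evaluated at $0$. Then $g(0)=\sum_il_ig(x_i)$ for every polynomial $g$ of degree at most $m$. The $l_i$ sum to $1$ and alternate in sign, so

$$\sum_i|l_i|=\mathsf T_m\!\left(\frac{B+h}{B-h}\right)=\cosh(2m\,\mathrm{artanh}\,y)<e^{4my}=1/w.$$

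Let $Z=\sum_il_i^+=1+\sum_il_i^-$, which is less than $1/w$. Give the demonstrators mass $1/Z$ at $\pi^0$ and mass $l_i^-/Z$ at $\pi^{x_i}$. Let the library consist of the $\pi^{x_i}$ with $l_i>0$, with prior masses $l_i/Z$.

Then $G$ has weight $w$, and every primitive has $x\ge h$. The difference $\sigma$ between the two laws of $x$ annihilates polynomials of degree at most $m$. Also $|\int x^id\sigma|\le B^i$ for all $i$.

*The fit.* Generate a segment by running the error-free chain and absorbing it at the first bad action. Condition on the error-free path, which has $k\le n$ visits to state $1$. The possible outcomes have probabilities $x(1-x)^j$ for $j<k$, and $(1-x)^k$. Expand in powers of $x$ and use $\sum_{j<k}\binom j{i-1}=\binom ki$. The total variation distance is at most

$$\sum_{i=m+1}^{k}\binom kiB^i\le\sum_{i>m}(e/10)^i\le e^{-m}.$$

If $m=n$, the first sum is empty and the fit is exact. If $m<n$, then $\Lambda=\log(1/\delta)$ and $e^{-m}\le\delta$.

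*Every task policy fails.* Consider any block of $4T$ steps that begins in a live state. At step $T$ of the block, the error-free chain is at $0$ with probability at least $1/2$. Given this, its next entry to state $1$ occurs at each of the following $2T$ times with probability at least $1/(8T)$.

At least $T$ of these times are not multiples of $c$. At such a time, the active primitive was chosen before the entry, and it errs with probability at least $h$. So each block is fatal with conditional probability at least $h/16$. The probability of surviving $t$ steps is at most

$$(1-h/16)^{\lfloor t/(4T)\rfloor}\le2e^{-ht/(64T)}.$$

For $t\ge4H$, we have $\lfloor t/(4T)\rfloor\ge H/(2T)$. Also $\gamma^{\lceil4H\rceil}\ge2^{-9}$, because $\gamma\ge1/2$. Summing the lost reward over these $t$ gives

$$\mathrm{SubOpt}\ge2^{-9}H\big(1-e^{-hH/(32T)}\big).$$

The lower bound on $h$ now gives both inequalities of the theorem.

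*Global minimizers.* Let $\delta=0$, so that $m=n$. The inequality $Z<1/w$ is strict, so we may move the nodes to nearby rationals in $[h,B]$ and recompute the weights. Choose $M>n$ such that every $x_iM$ is an integer.

Split state $1$ into $M$ copies, one of which is chosen uniformly at each entry. Replace $\pi^x$ by the uniform mixture of the deterministic policies that play bad on exactly $xM$ copies.

Such a policy plays good on $i$ specified copies with probability $\prod_{j<i}(M-j-xM)/(M-j)$. Requiring bad on one further copy multiplies this by $xM/(M-i)$. Each segment probability is therefore a polynomial in $x$ of degree at most $n$, and the fit remains exact. The mixing and failure arguments are unchanged, since the copy is drawn after the primitive is chosen. The library is now a deterministic exact fit, so Lemma B.1(2) applies. ∎

## Appendix B: Connection Between the Fit and the OPAL Objective

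Let $p(\tau)=\mathbb E_{\pi\sim\Pi}\prod_{t<c}\pi(a_t|s_t)$, and define $\hat p(\tau)$ in the same way for the library. Put $h_0=-\mathbb E_{P_c}\log p(\tau)$. The following facts are standard. The last is the usual likelihood argument (see Zhang, 2006).

**Lemma B.1.**

1. Every library and encoder satisfy $2\,\mathrm D_{\mathrm{TV}}(P_c,\hat P_c)^2\le\mathbb E\,\ell_1-h_0$.
2. An exact fit by deterministic primitives, with the posterior as encoder, has zero reconstruction loss and minimizes $\mathbb E\,\ell_\beta$ for all $\beta\in(0,1]$.
3. Let $\mathcal F$ be a finite class of library–encoder pairs that contains an exact fit with its posterior. With probability at least $1-\nu$, the minimizer of the empirical $\ell_1$ loss on $n$ independent segments satisfies $\mathrm D_{\mathrm{TV}}(P_c,\hat P_c)^2\le2\log(|\mathcal F|/\nu)/n$.

*Proof.* Jensen's inequality gives $\ell_1\ge-\log\hat p$, with equality for the posterior. The dynamics cancel in $P_c/\hat P_c=p/\hat p$. So $\mathbb E\,\ell_1-h_0\ge\mathrm D_{\mathrm{KL}}(P_c\|\hat P_c)$, and Pinsker's inequality gives (1).

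The reconstruction loss is nonnegative, so $\mathbb E\,\ell_\beta\ge\beta\,\mathbb E\,\ell_1\ge\beta h_0$. For a deterministic library, the posterior charges only primitives that reproduce the observed actions. The reconstruction loss is then zero, and an exact fit attains both inequalities. This gives (2).

For (3), let $b=\sum_\tau\sqrt{P_c(\tau)\hat P_c(\tau)}$. By Markov's inequality and a union bound, with probability at least $1-\nu$, every member of $\mathcal F$ satisfies

$$\prod_{i\le n}\sqrt{\hat p(\tau_i)/p(\tau_i)}\le b^n\,|\mathcal F|/\nu.$$

For the empirical minimizer, the left side is at least $1$. Therefore

$$\mathrm D_{\mathrm{TV}}(P_c,\hat P_c)^2\le1-b^2\le-2\log b\le\frac{2\log(|\mathcal F|/\nu)}{n}.\qquad∎$$
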